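# Which Divided Differences Should a Derivative-Free Method Use? Maximal Orders of Weighted Multi-Step Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A multi-step method without derivatives joins some pairs of its points by first-order divided differences. We ask what order a given choice of pairs can deliver, and which choice is best. We consider consistent steps whose weights are rational expressions in the divided differences. Orders are worst-case over smooth equations in all dimensions. For mean-value and componentwise differences, we show that the maximal order is given by a max–min recursion over the odd walks, respectively the alternating chains, of the graph of pairs. One operator inversion suffices to attain it. In high dimension, arbitrary update rules give no higher uniform order, provided that the earlier substeps attain their orders. We then determine the exact asymptotic trade-off between order, number of points and number of divided differences for these weighted methods. With one divided difference per point, the best order per point is $5^{1/3}=1.7099\ldots$, which exceeds the order of the secant method. It is attained by a three-step method with memory, for which we give a convergence radius and error estimates.

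**Keywords:** derivative free method; divided difference; maximal order; odd cycle; secant method; convergence radius

## 1. Introduction

Let $\mathscr Y$ be a real Banach space and let $\Omega\subseteq\mathscr Y$ be open and convex. We wish to approximate a simple solution $y_*$ of

$$G(y)=0,\tag{1}$$

where $G:\Omega\to\mathscr Y$, using divided differences $G[a,b]$ in place of derivatives. Argyros, Sharma, Argyros and Parhi [1] discuss three methods of this kind. The first is due to Sharma and Arora [2]. With $w_k=y_k+G(y_k)$ and $B_k=G[w_k,y_k]$, it reads

$$s_k=y_k-B_k^{-1}G(y_k),\qquad y_{k+1}=s_k-\big(3I-B_k^{-1}(G[s_k,y_k]+G[s_k,w_k])\big)B_k^{-1}G(s_k).\tag{2}$$

(The plus sign, needed for consistency, is printed as a minus in [1].) The second, following Wang and Zhang [3], calls the output of (2) $z_k$ and continues with

$$y_{k+1}=z_k-\big(G[z_k,y_k]+G[z_k,s_k]-G[y_k,s_k]\big)^{-1}G(z_k).\tag{3}$$

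The third is the seventh-order scheme of Wang, Zhang, Qian and Teng [4], whose convergence ball is the subject of [1]. With $A_k=G[y_k+G(y_k),y_k-G(y_k)]$ and $T_k=A_k^{-1}G[z_k,s_k]$, it is

$$\begin{aligned}s_k&=y_k-A_k^{-1}G(y_k),\\ z_k&=s_k-(3I-2A_k^{-1}G[s_k,y_k])A_k^{-1}G(s_k),\\ y_{k+1}&=z_k-\big(\tfrac{13}4I-\tfrac72T_k+\tfrac54T_k^2\big)A_k^{-1}G(z_k).\end{aligned}\tag{4}$$

The pairs joined by divided differences form a triangle in (2), two triangles in (3), and a path with a central difference at one end in (4). For a scalar equation this choice is immaterial, since the function values determine every divided difference. For a system each pair costs a matrix. This raises two questions. *What order can a given pattern of pairs support? Which patterns are best for their cost?*

Several individual patterns are classical. The secant method has order $(1+\sqrt5)/2$. Freezing its operator for $k$ substeps gives the order $\rho_k=(k+\sqrt{k^2+4})/2$ [5]. Potra [6] combined the three sides of a triangle to obtain the order $\tau=1.8392\ldots$, where $\tau^3=\tau^2+\tau+1$. Families with $m$ substeps and order $2m$ are also known [7]. Grau-Sánchez, Noguera and Amat [8] observed that componentwise differences can lower the order, and restored it by symmetrizing them.

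As for upper bounds, the Kung–Traub conjecture [9] was recently proved by Colbrook [10]. Castro Marín [11] obtained bounds for systems in terms of the numbers of function values and Jacobians. These bounds come from scalar test equations, so they do not distinguish between patterns.

We answer both questions for a class of weighted methods containing (2)–(4). The upper bounds use two established devices: perturbations that a method cannot detect, as in Woźniakowski [12], and adaptively chosen orthogonal directions, as in Nemirovsky and Yudin [13]. To our knowledge, the order formula (6), the trade-off in Theorem 4 and its optimal cycle (10) are new.

Section 2 defines the order of a pattern and proves local convergence with that order. Section 3 shows that it cannot be exceeded, and Section 4 finds the optimal patterns. Examples and conclusions follow in Sections 5 and 6.

## 2. Local Convergence

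We treat two standard divided differences, both listed in Remark 1 of [1].

**(M)** The mean-value difference is $G[a,b]=\int_0^1G'(b+\theta(a-b))\,d\theta$.

**(C)** The componentwise difference on $\mathbb R^n$ has $k$th column
$$\int_0^1\partial_kG(a_1,\dots,a_{k-1},\,b_k+\theta(a_k-b_k),\,b_{k+1},\dots,b_n)\,d\theta .$$

Both satisfy $G[a,b](a-b)=G(a)-G(b)$ and $G[a,a]=G'(a)$. Only (M) is symmetric in general.

**Patterns.** One iteration starts at $x_0=y_k$ and computes $x_1,\dots,x_m=y_{k+1}$. Put $x_i^\pm=x_i\pm G(x_i)$. A *pattern* is a sequence $\emptyset\ne E_0\subseteq\dots\subseteq E_{m-1}$, where $E_j$ lists the differences available for computing $x_{j+1}$. Each member of $E_j$ is of one of two kinds:

- *ordinary*: $G[a,b]$, with distinct symbols $a,b\in\{x_i,x_i^+:i\le j\}$;
- *central*: $G[x_i^+,x_i^-]$, with $i\le j$. We then call $i$ central and require that $x_i^+$ occur in no ordinary difference.

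A *weighted method* with this pattern has the form

$$x_{j+1}=x_j-W_jG(x_j).\tag{5}$$

Here $W_j$ is a fixed expression built from $I$ and the operators of $E_j$ by real linear combinations, products and inverses. We require *consistency*: if all these operators are replaced by one invertible $J$, then $W_j$ is defined and equals $J^{-1}$.

**The order of a pattern.** We regard $E_j$ as a directed graph with vertices $x_i,x_i^+$ for $i\le j$. An ordinary difference $G[a,b]$ gives the arc $(a,b)$, and in case (M) also the arc $(b,a)$. A central difference gives a loop, placed at $x_i$ in case (M) and at $x_i^+$ in case (C). Let $G_{ab}$ denote the operator attached to the arc $(a,b)$.

A *chain* is a sequence of arcs
$$(a_0,b_0),\ (a_1,b_0),\ (a_1,b_1),\ \dots,\ (a_r,b_{r-1}),\ (a_r,b_r),\qquad r\ge0 .$$
In case (M), a chain is simply a walk of odd length from $a_0$ to $b_r$.

Given integers $1\le q_0<\dots<q_j$, set $q(x_i)=q(x_i^\pm)=q_i$. The *value* of a chain is the least of $q(a_0)$, $q(b_r)$ and the sums $q(a)+q(b)$ over its arcs. Let $\omega_j(q)$ be the largest value of a chain in $E_j$. It is nondecreasing in $q$, and $1\le\omega_j(q)\le q_j$. Define

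$$p_0=1,\qquad p_{j+1}=p_j+\omega_j,\qquad\omega_j=\omega_j(p_0,\dots,p_j).\tag{6}$$

Write $e(a)=\|a-y_*\|$, and let $U[y_*,R]\subset\Omega$ be a closed ball. The conditions (A) are the following, for some $L>0$ and all arguments in this ball.

$(a_1)$ $G(y_*)=0$, and $J=G'(y_*)$ has a bounded inverse.

$(a_2)$ $\|J^{-1}(G[a,b]-G[c,d])\|\le L(\|a-c\|+\|b-d\|)$ and
$$\|J^{-1}(G[a,b]-G[a,y_*]-G[y_*,b]+J)\|\le L^2e(a)e(b).$$

$(a_3)$ In case (M), $\|J^{-1}(G[a+h,a-h]-G[a,a])\|\le L^2\|h\|^2$.

If $G$ is $C^3$ near a simple solution, they hold for suitable $L$ and $R$. Indeed, $(a,b)\mapsto G[a,b]$ is then $C^2$, and in case (M) the map $h\mapsto G[a+h,a-h]$ is even.

Fix an operator $A$ in $E_0$. For each $j$ choose a chain of value $\omega_j$, and put

$$D_j=\sum_{i=0}^rG_{a_ib_i}-\sum_{i=1}^rG_{a_ib_{i-1}},\qquad W_j=\sum_{i=0}^{\omega_j-1}(I-A^{-1}D_j)^iA^{-1}.\tag{7}$$

This defines a weighted method that inverts only $A$.

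**Theorem 1.** *Suppose that the conditions (A) hold. There are $C,r>0$, depending only on the pattern, $L$, $R$, $\|J\|$ and $\|J^{-1}\|$, such that method (5), (7) is well defined for $e(x_0)\le r$ and*
$$e(x_j)\le C\,e(x_0)^{p_j},\qquad 0\le j\le m.\tag{8}$$
*Hence the iteration converges locally with order at least $p_m$.*

**Proof.** Let $\varepsilon=e(x_0)$ and assume (8) up to index $j$. Since $G(x_i)=G[x_i,y_*](x_i-y_*)$, we also have $e(x_i^\pm)=O(\varepsilon^{p_i})$ for $i\le j$. Thus $A=J+O(\varepsilon)$ is invertible, with bounded inverse.

Set $X(a)=G[a,y_*]-J$ and $Y(b)=G[y_*,b]-J$. In case (C), for central $i$, define $Y(x_i^+)$ instead as $G[y_*,x_i^-]-J$. By $(a_2)$, and by $(a_3)$ for loops in case (M), every arc satisfies
$$G_{ab}=J+X(a)+Y(b)+O(\varepsilon^{p(a)+p(b)}).$$
The sum in (7) telescopes, giving
$$D_j=J+X(a_0)+Y(b_r)+O(\varepsilon^{\omega_j})=J+O(\varepsilon^{\omega_j}).\tag{9}$$
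Therefore $I-W_jD_j=(I-A^{-1}D_j)^{\omega_j}=O(\varepsilon^{\omega_j})$. Since $\omega_j\le p_j$, we also have $G[x_j,y_*]-D_j=O(\varepsilon^{\omega_j})$. Hence
$$x_{j+1}-y_*=(I-W_jG[x_j,y_*])(x_j-y_*)=O(\varepsilon^{p_j+\omega_j}),$$
which completes the induction. Convergence follows from $p_m\ge2$. □

Section 4 will single out the following method with memory:

$$\begin{aligned}s_k&=y_k-G[y_k,w_k]^{-1}G(y_k),\\ D_k&=G[s_k,w_k]-G[y_k,w_k]+G[y_k,s_k],\\ w_{k+1}&=s_k-D_k^{-1}G(s_k),\\ y_{k+1}&=w_{k+1}-D_k^{-1}G(w_{k+1}).\end{aligned}\tag{10}$$

It consists of one secant step and two steps with a frozen operator of Potra's type. Each iteration uses three new points, three divided differences and two inversions. Three secant steps use the same numbers of points and differences, need three inversions, and have order only $4.236\ldots$.

**Proposition 1.** *Suppose that $(a_1)$ and $(a_2)$ hold, and let $r_*=\min\{R,1/(6L)\}$. If $y_0,w_0\in U[y_*,r_*]$, then (10) is well defined and stays in this ball. Moreover, $\theta_k=L^2e(y_k)e(w_k)$ satisfies*
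$$6\theta_{k+1}\le(6\theta_k)^5,\qquad L\,e(y_{k+1})\le(6\theta_k)^3 .$$
*In particular, $y_k\to y_*$ with R-order at least five.*

**Proof.** Write $\bar e=Le$ and drop the index $k$. We have $\bar e(y),\bar e(w)\le1/6$ and $\theta\le1/36$. The Banach lemma gives $\|G[y,w]^{-1}J\|\le3/2$. From
$$s-y_*=G[y,w]^{-1}(G[y,w]-G[y,y_*])(y-y_*)$$
we get $\bar e(s)\le\frac32\theta\le\frac14\bar e(y)$. Telescoping as in (9),
$$\|J^{-1}(D-J)\|\le2\bar e(s)+\bar e(s)\bar e(w)+\theta+\bar e(y)\bar e(s)\le\tfrac92\theta\le\tfrac18 .$$
So a step $x\mapsto x-D^{-1}G(x)$ with $e(x)\le e(s)$ multiplies the error by at most $\frac87(\frac92+\frac32)\theta\le7\theta<1$. The new points therefore stay in the ball, and
$$\bar e(w_{k+1})\le\tfrac{21}2\theta^2,\qquad\bar e(y_{k+1})\le\tfrac{147}2\theta^3 .$$
The estimates follow from $\frac{21}2\cdot\frac{147}2<6^4$ and $\frac{147}2<6^3$. Finally, $6\theta_0\le1/6$. □

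## 3. Order Barriers

We first construct a perturbation that the pattern cannot detect. Split $\mathbb R^{3n}$ into three consecutive blocks, $x=(x',x^\circ,x'')$. Let points $\xi,x_0,\dots,x_j$ and vectors $g_0,\dots,g_j$ depend on a small $\varepsilon>0$, and put $x_i^\pm=x_i\pm g_i$.

We call these data *spread with exponents* $q_0<\dots<q_j$ if, on each block, there are linear functionals $\alpha_i,\beta_i$ of norm $O(\varepsilon^{-q_i})$ with
$$\alpha_i(x_l-\xi)=\beta_i(g_l)=\delta_{il},\qquad\alpha_i(g_l)=\beta_i(x_l-\xi)=0 .$$

**Lemma 1.** *For spread data and $\omega=\omega_j(q)$, there is a real polynomial $\phi$ in $x-\xi$, of degree at most three and with coefficients $O(1)$, such that:*

1. *$\phi$ vanishes at all $x_i,x_i^\pm$ with $i\le j$, and every difference of $\phi$ listed in $E_j$ is zero;*
2. *$\phi(\xi)=\varepsilon^{q_j+\omega}$;*
3. *the derivative of $\phi$ is $O(\varepsilon)$ wherever $\|x-\xi\|=O(\varepsilon)$.*

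**Proof.** We may take $\xi=0$. Form a bipartite graph with two copies $a',a''$ of each vertex. Join $a'$ to $b''$ whenever $(a,b)$ is an arc with $q(a)+q(b)>\omega$. Let $Z$ be the union of the components containing some $a'$ with $q(a)>\omega$. Then $Z$ contains no $b''$ with $q(b)>\omega$, because a path from $a'$ to $b''$ would be a chain of value greater than $\omega$.

Put $\lambda'_a=0$ if $a'\in Z$, and $\lambda'_a=1$ otherwise. Put $\lambda''_b=1$ if $b''\in Z$, and $\lambda''_b=0$ otherwise. For each arc let $\gamma_{ab}=1-\lambda'_a-\lambda''_b$. By construction,

$$\lambda'_a\ne0\ \text{ or }\ \lambda''_a\ne0\ \Longrightarrow\ q(a)\le\omega,\qquad\quad\gamma_{ab}\ne0\ \Longrightarrow\ q(a)+q(b)\le\omega.\tag{11}$$

Let $\ell=1-\sum_i\alpha_i$, using the functionals of the middle block. Then $\ell(0)=1$, and $\ell$ vanishes at all $x_i,x_i^\pm$. We shall take $\phi=(\varepsilon^{q_j}\ell)(\varepsilon^\omega\psi)$ for a quadratic $\psi$ with $\psi(0)=1$.

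*Case (C).* On the first block put $t'_{x_i}=\alpha_i-\beta_i$ and $t'_{x_i^+}=\beta_i$. Define $t''$ in the same way on the last block, but with $\beta_i$ replaced by $-\beta_i$ for central $i$. Set
$$\psi=1-\sum_a\lambda'_at'_a-\sum_b\lambda''_bt''_b-\sum_{(a,b)}\gamma_{ab}t'_at''_b .$$
Consider a difference in $E_j$ with arc $(a,b)$. At its first argument, $t'_a=1$ and all other $t'$ vanish. At its second argument, $t''_b=1$ and all other $t''$ vanish.

The difference is computed along a staircase path from the second argument to the first. While the first or last block moves, the middle block equals that of an endpoint, so $\ell=0$. While the middle block moves, $\psi=1-\lambda'_a-\lambda''_b-\gamma_{ab}=0$. Hence every entry of this difference of $\phi$ vanishes.

*Case (M).* Use only the middle block. For noncentral $i$, put $t_{x_i}=\alpha_i-\beta_i$ and $t_{x_i^+}=\beta_i$. For central $i$, put $t_{x_i}=\alpha_i$ and discard the isolated vertex $x_i^+$. All the $t_a$ are then constant on $[x_i^-,x_i^+]$.

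Let $B_{ab}=6t_at_b$ for $a\ne b$, and $B_{aa}=3t_a^2-2t_a$. On the segment belonging to the edge or loop $\{a,b\}$, the mean of $t_c$ is $(\delta_{ca}+\delta_{cb})/2$. The mean of $B_{cd}$ is $1$ if $\{c,d\}=\{a,b\}$, and $0$ otherwise. Thus
$$\psi=1-\sum_a(\lambda'_a+\lambda''_a)t_a-\sum_{\{a,b\}}\tfrac12(\gamma_{ab}+\gamma_{ba})B_{ab}$$
has mean zero on every such segment. Since $\ell=0$ there, the derivative of $\phi$ is $\psi$ times a constant functional, and its mean is zero too.

In both cases, (11) shows that $\varepsilon^\omega\psi$ has bounded coefficients. So does $\varepsilon^{q_j}\ell$. Both factors are $O(\varepsilon)$ when $\|x\|=O(\varepsilon)$, which gives the third assertion. □

**Theorem 2.** *For every weighted method, in case (M) or (C), there are a polynomial map $G$ on some $\mathbb R^n$ with a simple zero at $0$, a vector $d$ and a constant $c>0$ such that $x_0=\varepsilon d$ gives*
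$$\|x_j\|\ge c\,\varepsilon^{p_j},\qquad0\le j\le m,$$
*for all small $\varepsilon>0$. Thus $p_m$ is the maximal worst-case order of weighted methods with the given pattern.*

**Proof.** Call a pair $(G,d)$ a *test* if $G$ is a polynomial map on some $\mathbb R^n$ with a simple zero at $0$ and $d\in\mathbb R^n$. For $x_0=\varepsilon d$, each $x_j$ is analytic in $\varepsilon$ near $0$. Let $q_j$ be its least order of vanishing over all tests. Then $q_0=1$, and consistency gives $q_{j+1}\ge q_j+1$ whenever $q_j$ is finite.

The method acts separately on the summands of a direct sum of tests. Hence one test realizes finitely many finite $q_i$ simultaneously, and it suffices to prove $q_j\le p_j$.

Assume $q_i\le p_i$ for $i\le j$. Choose a test with $x_i=\varepsilon^{q_i}u_i+O(\varepsilon^{q_i+1})$ and $u_i\ne0$ for $i\le j$. We enlarge it three times, each time keeping the notation $G,J,d,u_i$.

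First, replace it by $(G,d)\oplus(\mu G,d)$, with $\mu\ne1$ close to $1$. By continuity in $\mu$, both components of the new $u_i$ are nonzero. Since $J$ and $\mu J$ have no common eigenvalue, the new $u_i$ and $Ju_i$ are linearly independent.

Second, take the direct sum of the tests $(G,2^kd)$ for $0\le k\le j$. A linear relation among the new vectors $u_i,Ju_i$ reads
$$\sum_i2^{kq_i}(c_iu_i+c_i^*Ju_i)=0,\qquad0\le k\le j,$$
in terms of the old ones. The numbers $2^{q_i}$ are distinct, so Vandermonde's determinant forces every $c_i$ and $c_i^*$ to vanish.

Third, take three copies. In each block the vectors $\varepsilon^{-q_i}x_i$ and $\varepsilon^{-q_i}G(x_i)$ converge to linearly independent limits. The data with $\xi=0$ and $g_i=G(x_i)$ are therefore spread. Let $\phi_\varepsilon$ be given by Lemma 1.

For any polynomial $\phi$ of degree at most three, consider
$$G_\phi(x,\eta)=(G(x),\,\eta-\phi(x)),$$
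started at $(\varepsilon d,\phi(0))$. After translating its zero $(0,\phi(0))$ to the origin, this is a test. Its differences are block lower triangular, with diagonal blocks $G[a,b]$ and $1$, and lower left block $-\phi[a,b]$.

Consequently $W_j$ is block lower triangular. Its lower right block is $1$, by consistency. Its lower left block $\Lambda(\phi)$ is linear in the differences of $\phi$ listed in $E_j$. The $x$-components of all points are independent of $\phi$. The last component of the error after substep $j+1$ is thus
$$R(\varepsilon,\phi)=\phi(x_j)-\Lambda(\phi)G(x_j)-\phi(0),$$
which is linear in $\phi$.

For each monomial $\phi$ it vanishes to order at least $q_{j+1}$ in $\varepsilon$. Since $\phi_\varepsilon$ has bounded coefficients, $R(\varepsilon,\phi_\varepsilon)=O(\varepsilon^q)$ for every finite $q\le q_{j+1}$. But Lemma 1 gives $R(\varepsilon,\phi_\varepsilon)=-\varepsilon^{q_j+\omega_j(q)}$. Hence $q_{j+1}\le q_j+\omega_j(q)\le p_{j+1}$. □

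The formula is not an artifact of rational weights. In a *general method*, $x_{j+1}$ is an arbitrary function of the points $x_i$, the values $G(x_i),G(x_i^\pm)$ for $i\le j$, and the operators of $E_j$.

We say that $x_j$ has *uniform order* $p$ if, for every $M$, there are $C,r>0$ such that $e(x_j)\le Ce(x_0)^p$ for $e(x_0)\le r$. This must hold for all polynomial maps $G$ of degree at most three for which the coefficients, $\|y_*\|$ and $\|G'(y_*)^{-1}\|$ are at most $M$. By Theorem 1, the orders $p_j$ are attained in this sense.

**Theorem 3.** *Consider a general method on $\mathbb R^{6n}$, where $n\ge m+2$, in case (M) or (C). Let $0\le j<m$. If $x_1,\dots,x_j$ have uniform orders $p_1,\dots,p_j$, then $x_{j+1}$ has no uniform order greater than $p_{j+1}$.*

**Proof.** Identify each of the three blocks with $\mathbb C^n$, and let $J$ be multiplication by the imaginary unit. Take $x_0=0$ and $\xi_{-1}=0$. For $k=0,\dots,j+1$ we construct a map $G_k$ with a zero $\xi_k$, and a vector $d_k$ with a unit component in each block, such that:

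- (i) $G_k$ has degree at most three and bounded coefficients, and $G_k'=J+O(\varepsilon)$ wherever $\|x\|=O(\varepsilon)$;
- (ii) $\xi_k-\xi_{k-1}=\varepsilon^{p_k}(d_k+O(\varepsilon))$;
- (iii) on $G_k$ and all later maps the method generates the same points $x_0,\dots,x_k$, and in each block $d_k$ is orthogonal to $x_i-\xi_{k-1}$ for all $i\le k$.

Start with any admissible $d_0$ and $G_0(x)=J(x-\varepsilon d_0)$. Properties (ii) and (iii) imply, in each block,

$$\langle x_i-\xi_k,d_l\rangle=-\varepsilon^{p_l}(1+O(\varepsilon)),\qquad i\le l\le k.\tag{12}$$

Suppose that $G_k$ is constructed and $k\le j$. By the hypothesis on uniform orders, the vectors $u_i=\varepsilon^{-p_i}(x_i-\xi_k)$, $i\le k$, are bounded. By (12), the complex matrix $(\langle u_i,d_l\rangle)$ is, up to $O(\varepsilon)$, bounded and triangular with diagonal $-1$. Its inverse is therefore bounded.

By (i), $\varepsilon^{-p_i}G_k(x_i)=Ju_i+O(\varepsilon)$. So bounded real combinations of the real and imaginary parts of the $\langle\cdot,d_l\rangle$ form a dual system to the vectors $u_i$ and $\varepsilon^{-p_i}G_k(x_i)$. Thus the data are spread with exponents $p_0,\dots,p_k$.

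Let $\phi$ be given by Lemma 1 for $E_k$. For every $d$, the map $G_k-\phi\,Jd$ supplies the same data as $G_k$ up to this stage. Hence $x_0,\dots,x_{k+1}$ do not depend on $d$. Since $k+2<n$, we can choose $d_{k+1}$ as in (iii). Put $G_{k+1}=G_k-\phi\,Jd_{k+1}$.

Property (i) follows from Lemma 1. Also $G_{k+1}(\xi_k)=-\varepsilon^{p_{k+1}}Jd_{k+1}$. The contraction $x\mapsto x-J^{-1}G_{k+1}(x)$ on $U[\xi_k,2\varepsilon^{p_{k+1}}]$ then gives a zero satisfying (ii).

Finally, (12) yields $\|x_{j+1}-\xi_{j+1}\|\ge\frac12\varepsilon^{p_{j+1}}$, whereas $\|x_0-\xi_{j+1}\|\asymp\varepsilon$. □

**Remark 1.** (a) Theorems 2 and 3 fail for scalar equations. Method (4) has order seven on the line, while its pattern has $p_3=6$ in case (M).

(b) Consistency in Theorem 2 and the hypothesis on earlier substeps in Theorem 3 cannot be dropped. In case (M), use $A=G[x_0^+,x_0]$ and add $D=G[x_2,x_1]$ at stage two. Then $(p_1,\dots,p_5)=(2,3,5,7,9)$. Now let $x_1$ be the Steffensen step and take $x_2=x_1-2A^{-1}G(x_1)$, a reflection in the spirit of Kurchatov [14]. The midpoint of $x_1$ and $x_2$ has error $O(\varepsilon^3)$, so $D=J+O(\varepsilon^3)$. Three steps with the weight $D^{-1}$ have orders $4$, $7$ and $10$.

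## 4. Optimal Patterns

The *nodes* of a pattern are $x_0,\dots,x_{m-1}$ and those $x_i^\pm$ that occur in its differences. In case (C), the intermediate evaluations along a staircase are charged to the difference. Let $P(N,K)$ be the largest $p_m$ among patterns with at most $N$ nodes and at most $K$ differences. By Theorems 1 and 2, this is the best worst-case order of a weighted method with that budget.

Let $h$ be the continuous piecewise linear function on $(0,\infty)$ that is constant on $[2,\infty)$ and has the vertices

$$\Big(\frac1k,\frac{\log\rho_k}k\Big)\quad(k=2,3,\dots),\qquad\Big(1,\frac{\log5}3\Big),\qquad(2,\log\tau).\tag{13}$$

**Theorem 4.** *The number $P(N,K)$ is the same in cases (M) and (C). For all $N\ge2$, $K\ge1$ and $\kappa>0$,*
$$P(N,K)\le3\,e^{Nh(K/N)},\qquad\lim_{N\to\infty}\frac1N\log P(N,\lfloor\kappa N\rfloor)=h(\kappa).$$

The vertices correspond to the frozen secant methods, method (10) and Potra's method. The secant method itself lies strictly below the graph of $h$.

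We first reduce the problem to words in letters $\mathsf S,\mathsf F,\mathsf T$, of costs $0,1,2$. A word is *admissible* if it starts with $\mathsf F$ and no $\mathsf T$ directly follows an $\mathsf S$. Index its letters by $i=2,\dots,N$, and set

$$P_1=P_2=1,\qquad P_{i+1}=P_i+\Delta_i,\qquad\Delta_i=\begin{cases}\Delta_{i-1}&\text{for }\mathsf S,\\P_{i-1}&\text{for }\mathsf F,\\P_{i-1}+P_{i-2}&\text{for }\mathsf T.\end{cases}\tag{14}$$

By induction, $\Delta_i\le P_i$ and $\Delta_i$ is nondecreasing. If the $i$th letter is not $\mathsf S$, then

$$\Delta_i\ge P_{i-1},\qquad P_{i+1}\ge P_i+P_{i-1}.\tag{15}$$

**Lemma 2.** *In both cases, $P(N,K)$ is the maximum of $P_{N+1}$ over admissible words of length $N-1$ and cost at most $K$.*

**Proof.** *Every word is realized.* Put $z_1=x_0^+$ and $z_i=x_{i-2}$ for $i\ge2$. For $\mathsf S$ add nothing, and for $\mathsf F$ add $G[z_i,z_{i-1}]$. For $\mathsf T$, some difference $G[a,b]$ already joins $z_{i-1}$ and $z_{i-2}$; add $G[z_i,b]$ and $G[a,z_i]$. With the weights $P_i$, the chain $(z_i,b),(a,b),(a,z_i)$ has value $P_{i-1}+P_{i-2}$, by (15). So the orders of this pattern are at least the $P_i$, in both cases.

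*Every pattern is dominated by a word.* A chain in case (C) gives a chain of the same value in case (M), after moving a loop from $x_i^+$ to $x_i$. It therefore suffices to treat (M).

List the nodes as $z_1,\dots,z_N$, in the order $x_0,x_0^+,x_0^-,x_1,\dots$, and put $z_{N+1}=x_m$. Give a node the letter $\mathsf S$, $\mathsf F$ or $\mathsf T$ according as it has zero, one or at least two ordinary differences with earlier nodes. For central $i$, give $x_i^+$ the letter $\mathsf F$ and $x_i^-$ the letter $\mathsf S$. Change each $\mathsf T$ that follows an $\mathsf S$ into $\mathsf F$. The letters of $z_2,\dots,z_N$ form an admissible word of cost at most $K$.

We prove $p(z_i)\le P_i$ by induction. This is immediate for the nodes $x_j^\pm$. If $z_{i+1}=x_{j+1}$, it suffices to show that every odd walk in $E_j$ has value at most $\Delta_i$. If a walk has at least two vertices, its latest vertex has an earlier neighbor, so its letter is not $\mathsf S$. A closed odd walk contains a loop or an odd cycle, so there are three cases.

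1. The ends of the walk are distinct. Let $z_t$ be its latest vertex. The earlier end bounds the value by $P_{t-1}\le\Delta_t\le\Delta_i$.

2. The walk is closed and contains a loop at $z_l$. Then $z_{l+1}$ has the letter $\mathsf F$, and $l+2\le i$. If no vertex of the walk is later than $z_l$, the value is at most $P_l=\Delta_{l+1}\le\Delta_i$. Otherwise its latest vertex $z_t$ has $t>l+2$. By (15), the value is then at most $2P_l\le P_{l+2}\le P_{t-1}\le\Delta_i$.

3. The walk contains a cycle of length at least three. Let $z_t$ and $z_l$ be the latest and second latest vertices of the cycle. Then $z_t$ has two earlier neighbors. Also $z_l$ has an earlier neighbor on the cycle, so its letter is not $\mathsf S$ and the value is at most $P_l+P_{l-1}$. If $l=t-1$, then $z_t$ has the letter $\mathsf T$ and this bound equals $\Delta_t$. Otherwise it is at most $P_{l+1}\le P_{t-1}\le\Delta_t$.

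Patterns with fewer nodes are covered by appending letters $\mathsf S$. □

**Proof of Theorem 4.** Split a word into blocks $\mathsf F\mathsf T^r\mathsf S^{k-1}$, with $r\ge0$ and $k\ge1$. Such a block has length $r+k$ and cost $1+2r$.

Before position $i$, call $(u,v)=(P_{i-1},P_i-P_{i-1})$ the *state*, and put $s=2u+v$. The initial state is $(1,0)$. Always $0\le v\le u$, so $u+v\le\frac23s$. A block sends $(u,v)$ to $(u_r+(k-1)v_r,\,v_r)$, where

$$(u_0,v_0)=(u+v,u),\qquad(u_1,v_1)=(s,s),\qquad(u_2,v_2)=(2s,\,s+u+v),\tag{16}$$

and each later pair is the sum of the preceding three. Since $v_r\le u_r$ and $u_{r+1}=u_r+v_r$, the output for $r\ge1$ is at most $2^{r-1}s\,(k,1)$, componentwise.

*Upper bound.* For $K/N\ge2$, note that (14) gives $P_{i+1}\le P_i+P_{i-1}+P_{i-2}$, so $P_{N+1}\le\tau^N$.

Write any other linear piece of $h$ as $\log\mu+\kappa\log\nu$; then $\mu,\nu\ge1$. We give a function $V(u,v)$ that each block multiplies by at most its *price* $\mu^{r+k}\nu^{1+2r}$. In each case $u+v\le\sqrt2\,V$ and $V(1,0)\le2.1$. It follows that $P_{N+1}\le3\mu^N\nu^K$. Put $\sigma=5^{1/3}$.

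*The piece $[1,2]$.* Here $\mu\nu=\sigma$ and $\mu\nu^2=\tau$. So $\mu=1.589\ldots$, and the price is $\sigma\tau^r\mu^{k-1}$. Take $V=s$. Its new value is $2u_r+(2k-1)v_r$, and (16) gives the following bounds.

| | $r=0$ | $r=1$ | $r=2$ |
|---|---|---|---|
| factor, $k=1$ | $5/3$ | $3$ | $17/3$ |
| price, $k=1$ | $1.709\ldots$ | $3.145\ldots$ | $5.784\ldots$ |
| factor, $k=2$ | $5/2$ | $5$ | $9$ |
| price, $k=2$ | $2.718\ldots$ | $5$ | $9.196\ldots$ |

For $r\ge3$, both the new value of $V$ and the price are sums of their three predecessors. For $k\ge2$, raising $k$ by one multiplies the new value by at most $7/5<\mu$. This covers all blocks.

*The piece $[\frac12,1]$.* Put $\rho=\rho_2=1+\sqrt2$. Here $\mu\nu=\sigma$ and $\mu^2\nu=\rho$. So $\mu=1.4118\ldots$ and $\mu\nu^2=5/\rho>2$. Take
$$V=\max\{2u+v,\ (5u+2v)/\rho\}.$$
Since $\mu\nu^2>2$, it suffices to treat $r=0$ and $r=1$. For $k\ge3$ the output $(u',v')$ has $u'\ge3v'$, so raising $k$ by one multiplies $V$ by at most $22/17<\mu$. It thus suffices to treat $k\le3$.

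For $r=1$ and $k=1,2,3$, the factors are at most $3$, $5$ and $17/\rho=7.041\ldots$. The prices are $3.541\ldots$, $5$ and $7.059\ldots$.

For $r=0$, the new value of $V$ is the larger of $(2k+1)u+2v$ and $((5k+2)u+5v)/\rho$.

- If $k=1$, both are at most $\frac53s\le\sigma V$.
- If $k=2$, the first is at most $\rho V$. The second equals $(2(5u+2v)+s)/\rho\le(2+1/\rho)V=\rho V$.
- If $k=3$, both are at most $\frac{17}5(5u+2v)/\rho\le3.4\,V$, and the price is $\rho\mu=3.408\ldots$.

*The pieces $[\frac1{l+1},\frac1l]$, $l\ge2$.* Here $k\mapsto k\log\mu+\log\nu$ is the line through the points $k=l,l+1$ on the graph of the concave function $\log\rho_k=\operatorname{arsinh}(k/2)$. Hence $\rho_k\le\mu^k\nu$ for all integers $k\ge0$. By concavity, the value of this line at $k=\frac12$ is smallest for $l=2$. Therefore
$$\mu\nu^2\ge\rho_2^5/\rho_3^3=2.276\ldots>\sqrt5 .$$
Take the Euclidean norm for $V$. For $r=0$ the block acts by the symmetric matrix $\begin{pmatrix}k&1\\1&0\end{pmatrix}$, whose norm is $\rho_k$. For $r\ge1$ the factor is at most
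$$2^{r-1}\sqrt5\sqrt{k^2+1}\le(\sqrt5)^r\rho_k\le\mu^{r+k}\nu^{1+2r}.$$

*Lower bound.* The words $(\mathsf F\mathsf S^{k-1})^i$, $(\mathsf{FTS})^i$ and $\mathsf F\mathsf T^i$ give orders comparable to $\rho_k^i$, $5^i$ and $\tau^i$. They realize the vertices (13).

A word acts linearly on states, with nonnegative coefficients. Moreover, $(u,v)\ge\frac12(u+v)(1,0)$. So the order of a concatenation of two words is at least half the product of their orders. Concatenating the words of two adjacent vertices in the appropriate proportion realizes the segment between them. □

**Remark 2.** Suppose that a node costs $1$ and a difference costs $\beta>0$. Since $h$ is concave, the asymptotic efficiency $h(\kappa)/(1+\beta\kappa)$ is maximized by Potra's pattern for $\beta\le0.15$ and by that of (10) for $0.16\le\beta\le0.55$. For $\beta\ge0.56$, which includes dense systems, a frozen secant pattern is optimal. The pattern of the plain secant method is optimal for no $\beta$.

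## 5. Numerical Examples

All values below are obtained by exact calculation.

**Example 1.** Table 1 evaluates (6) for the patterns of the introduction and for two words.

**Table 1.** Maximal orders $p_1,\dots,p_m$.

| Pattern | Nodes | Differences | Case (M) | Case (C) |
|---|---|---|---|---|
| Method (2) | 3 | 3 | 2, 4 | 2, 3 |
| Method (3) | 4 | 6 | 2, 4, 7 | 2, 3, 5 |
| Method (4) | 5 | 3 | 2, 4, 6 | 2, 3, 5 |
| Method (4) without $G[z,s]$ | 5 | 2 | 2, 4, 6 | 2, 3, 4 |
| $\mathsf{FTT}$ | 4 | 5 | 2, 4, 7 | 2, 4, 7 |
| $\mathsf{FTSS}$ | 5 | 3 | 2, 4, 6, 8 | 2, 4, 6, 8 |

In case (M), the only odd cycle of (4) is the loop at $y$, whose weight sum is $2$. A chain of value greater than $2$ would have to start and end at $z$, so it would use this loop. Hence $\omega_2=2$. No choice of consistent weights gives this pattern worst-case order seven, and its third difference adds nothing to the maximal order. By Lemma 2, the best order for the same budget is $P(5,3)=8$.

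**Example 2.** In case (C), the order of the arguments matters. Let
$$G(y)=(y_1,\ y_2+y_1^2,\ y_3+y_1y_2),$$
and start method (2) at $(\varepsilon,0,0)$. Then $w=(2\varepsilon,\varepsilon^2,0)$ and $s=(0,2\varepsilon^2,-4\varepsilon^3)$. The next iterate is $(0,0,-4\varepsilon^3)$, so the order is three, as Table 1 predicts.

Replacing $G[s,w]$ by $G[w,s]$ creates the chain $(s,y),(w,y),(w,s)$ and raises $p_2$ to four. In this example the next iterate is then exactly $0$. By Theorem 4, a suitable orientation always reaches the best mean-value order for a given budget, without symmetrizing.

**Example 3.** Consider the test map of [1],
$$G(y)=\Big(\exp(y_1)-1,\ \frac{\mathrm e-1}2y_2^2+y_2,\ y_3\Big),$$
on the unit ball of the maximum norm. Here $y_*=0$ and $J=I$. The first inequality in $(a_2)$ holds with $L=\mathrm e/2$. The second holds with the constant $\mathrm e/6\le L^2$. Proposition 1 gives method (10) the convergence radius $r_*=1/(3\mathrm e)=0.1226\ldots$.

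## 6. Conclusions

For weighted methods, the maximal worst-case order over all dimensions is determined by the graph of divided differences through (6), and one inversion suffices to attain it. Optimizing over graphs gives the exact asymptotic trade-off (13). At the cost of the secant method, the optimal order per point is $5^{1/3}$, attained by (10). We have not determined the maximal orders in a fixed small dimension, nor whether inconsistent substeps, such as the one in Remark 1(b), can improve on (13).
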